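# Square-Root and Cube-Root Speedup Bounds for Ordering the Subtasks of a Real-Time DAG under Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under global EDF, a job of a directed acyclic graph (DAG) task runs on whatever processors the higher-priority jobs leave free. Dong and Liu proposed to order its subtasks by the Lazy-Cpath policy, which serves the critical path last. We ask how good any such order can be. A policy knows its own DAG and execution costs, may preempt freely, and learns only as time passes how many of the $M$ processors it receives. How much faster must it execute this DAG to meet the deadline whenever an order chosen in hindsight does?

For Lazy-Cpath the answer is exactly $(1+\sqrt{4M-3})/2$, the worst possible for a work-conserving policy. Serving the critical path first also needs speed $\Omega(\sqrt M)$. However, for every DAG there is a randomized policy that meets the deadline with probability at least $1/3$ at speed $M^{1/3}$, and with probability $1-\varepsilon$ at speed $O(M^{1/3}\log(1/\varepsilon))$. If every path has at most $h$ subtasks, speed $3hM^{1/3}$ suffices deterministically. These policies may need exponential offline computation. Conversely, any fixed positive success probability requires speed $\Omega(M^{1/3})$, already for $h=O(\log M)$.

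## 1 Introduction

Global EDF (GEDF) decides which dag-job is served first, but leaves open which of its ready subtasks should run. Dong and Liu [1] made this second decision part of the scheduler. Their Lazy-Cpath policy gives the critical path the lowest priority within its DAG. The critical path then always has a ready subtask, and they derive a utilization-based schedulability test from this property.

An order that is easy to analyze need not be good at meeting deadlines. On a fixed number of processors little is at stake, since every work-conserving order is within a factor of two of the best [2]. Under GEDF, however, the number of processors left to a dag-job keeps changing.

Consider seven independent subtasks, one of cost 3 and six of cost 1. Suppose they receive 1, 1 and 7 processors in three successive time units. Running the long subtask throughout meets the deadline. Lazy-Cpath spends the first two time units on the short subtasks, and it misses the deadline at every speed below 3.

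This raises the question studied here: *is there a way to order a DAG that is nearly as good as the best order under every pattern of interference?* We measure the loss by the factor $s$ by which this DAG's execution costs must be divided, with the interference held fixed. The unavoidable loss turns out to be polynomial in $M$, with a smaller exponent than either of the natural critical-path rules achieves.

**Overview of related work.** GEDF has speedup factor $2-1/M$ for DAG task systems under any work-conserving subtask order [3, 4]. That result also accelerates the interfering jobs, so it does not isolate the effect of the order. Intra-task priorities have been used to tighten response-time bounds [5, 6].

Arora, Blumofe and Plaxton [7] analyze greedy schedules when an adversary varies the number of processors. The $O(\sqrt M)$ upper bound in Theorem 1 is an instance of their counting argument and Graham's. We know of no better earlier guarantee for general DAGs.

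Optimal schedules for a varying number of processors are known for restricted precedence graphs [8, 9]. For independent jobs, Albers and Schmidt [10] obtain them online, given the time of the next change. Epstein et al. [11] study job sequences that are good under every behavior of one unreliable machine, for weighted completion time. On processors of different speeds, a square-root bound is optimal even with randomization when the DAG itself is unknown [12]. In our problem the DAG is known and the supply of processors is not.

**Contributions.** We prove the following bounds on the required speed. The depth of a DAG is the largest number of subtasks on a path.

| Policy | Speed | Theorem |
|---|---|---|
| Any work-conserving policy | at most $(1+\sqrt{4M-3})/2$ | 1 |
| Lazy-Cpath | exactly this value, already at depth 1 | 1 |
| Critical path first, $M\ge16$ | at least $\lfloor\sqrt M/2\rfloor$, at depth $O(\log M)$ | 2 |
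| Randomized, any DAG, success probability at least $1-(2/3)^k$ | at most $kM^{1/3}$ | 3 |
| Deterministic, depth $h$ | at most $3hM^{1/3}$ | 4 |
| Any policy with fixed positive success probability, $M\ge686$ | at least $\frac14\lfloor(M/2)^{1/3}\rfloor$, at depth $O(\log M)$ | 5 |

Thus the optimal speed is $\Theta(M^{1/3})$ for every fixed success probability strictly between 0 and 1. For deterministic policies it is $M^{1/3+o(1)}$ under any depth limit between $4\log_2M$ and $M^{o(1)}$.

The upper bounds rest on a fact about processor supplies alone (Lemma 4). Place any three supplies in a cycle. At speed $M^{1/3}$, one of them can replay every schedule built for the next.

## 2 System Model

We consider one dag-job, released at time 0 with an integer deadline $d$. Its graph is $G=(V,E)$, and subtask $v$ has a known positive integer cost $e_v$. An unfinished subtask is *ready* when all its predecessors are complete. Let $C$ be the total cost and $L$ the largest cost of a path. A path of cost $L$ is a *critical path*.

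Preemption and migration are free and may occur at any real time, finitely often. At *speed* $s\ge1$, a running subtask receives $s$ units of execution per time unit.

**Definition 1. (Supply)** A supply is a function $m:[0,d)\to\{0,\dots,M\}$ that is constant on each slot $[t,t+1)$ with $t$ an integer. At most $m(t)$ subtasks may run at time $t$. A supply is *feasible* if some schedule of speed 1 completes $G$ under it by time $d$.

**Definition 2. (Policy)** A policy knows $G$, $d$, $M$ and $s$, and learns the supply of each slot when the slot begins. It is *work-conserving* if it never leaves a supplied processor idle while a ready subtask waits. It *succeeds* if it completes $G$ by time $d$. For a randomized policy, the supply is fixed independently of the random choices.

Like Lazy-Cpath, such a policy does not inspect the other tasks. The independence assumption reflects GEDF, where higher-priority jobs are unaffected by decisions inside a lower-priority job.

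Every feasible supply arises under GEDF from a single interfering task on $M+1$ processors. Give that task the same release time and deadline, and let it win the tie. Let it consist of $d$ successive groups of unit subtasks, the group for slot $t$ having $M+1-m(t)$ members. If both periods equal $d$, the total utilization is at most $M+1$.

It is convenient to describe policies by execution rates.

**Definition 3. (Fluid schedule)** A fluid schedule of speed $s$ divides each slot into finitely many intervals and assigns constant rates $r_v\ge0$ in each, subject to
$$r_v\le s,\qquad \sum_v r_v\le s\,m(t).$$
A subtask with positive rate must be ready at the start of the interval, and no subtask receives more than its cost.

**Lemma 1.** *Suppose a policy determines a fluid schedule for each slot when the slot begins. Then there is an ordinary work-conserving policy of the same speed that succeeds whenever the fluid schedule does.*

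The proof is standard and is given in the appendix.

## 3 Subtask Ordering: The Critical Path Last or First

### 3.1 The Lazy-Cpath Policy

Lazy-Cpath fixes a critical path and prefers every ready subtask outside it to the ready subtask on it. Put
$$s^*=\frac{1+\sqrt{4M-3}}2 .$$
For $s\ge1$, the condition $s<s^*$ is equivalent to $(s-1)^2<M-s$.

**Theorem 1.** *At any speed $s\ge s^*$, every work-conserving policy succeeds under every feasible supply. For each $1\le s<s^*$, Lazy-Cpath fails under a feasible supply for some DAG of $M$ independent subtasks.*

*Proof.* Suppose a work-conserving policy fails at speed $s$. Among the times with $m(t)\ge1$, let $X$ be those at which all supplied processors are busy, and let $Y$ be the rest.

During $Y$ all ready subtasks run, so the longest remaining path shrinks at rate $s$. Hence $s|Y|<L$. Feasibility gives $L\le|X|+|Y|$. Writing $W=\int_Xm(t)\,dt$, we obtain
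$$W\ge|X|>(s-1)|Y|.$$
At least one subtask runs at each time in $Y$. Failure and feasibility therefore give
$$sW+s|Y|<C\le W+M|Y|.$$
Consequently $(s-1)^2|Y|\le(s-1)W<(M-s)|Y|$. This forces $|Y|>0$ and $s<s^*$.

Conversely, let $1\le s<s^*$. Since $(s-1)^2<M-s$, there are positive integers $a,b$ with
$$(s-1)b<a,\qquad (s-1)a<(M-s)b. \tag{1}$$
Take one subtask of cost $a+b$ and $M-1$ subtasks of cost $b$. Supply one processor for $a$ time units and then $M$ processors for $b$ time units. This supply is feasible: run the long subtask throughout and the others at the end.

Under Lazy-Cpath, the long subtask receives at most
$$\max\{0,\ sa-(M-1)b\}+sb$$
units of execution. By (1), this is less than $a+b$. ∎

At unit speed, the inequality $|Y|<L$ shows that a deadline miss under GEDF forces the whole platform to execute more than $Md-(M-1)L$ work in the job's window. This is the workload bound that Dong and Liu derive from Lazy-Cpath [1, Lemma 5]. It thus holds for every work-conserving order, including those of Section 4.

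### 3.2 Eager Policies

The example in Theorem 1 suggests reversing the rule. Call a policy *eager* if it always gives top priority to the ready subtask, if any, of a fixed critical path. We also call it eager if it always gives top priority to a subtask that starts a longest remaining path.

Eager policies fail because a small initial delay can be made permanent. A *block* is a set of independent subtasks. For DAGs $F$ and $F'$, the series composition $FF'$ makes every subtask of $F$ precede every subtask of $F'$. The parallel composition $F\parallel F'$ is their disjoint union.

**Lemma 2.** *Suppose $G$ contains blocks $X_1,\dots,X_r$ in series, and let $I_1,\dots,I_r$ be consecutive time intervals. Suppose that, for each $j\ge2$, the block $X_j$ cannot be executed entirely within $I_j$. If $X_1$ is unfinished at the end of $I_1$, then $X_r$ is unfinished at the end of $I_r$.*

*Proof.* If $X_{j-1}$ is unfinished at the end of $I_{j-1}$, then $X_j$ has not started when $I_j$ begins. So $X_j$ is unfinished when $I_j$ ends. ∎

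**Theorem 2.** *Let $M\ge16$. There are a DAG of depth at most $2\log_2M$ and a feasible supply under which every eager policy fails at every speed $s<\lfloor\sqrt M/2\rfloor$.*

*Proof.* Let $q=\lfloor\sqrt M/2\rfloor\ge2$ and $N=\lceil\log_2(2q+1)\rceil$. Let $P_i$ be a single subtask of cost $q2^i$, and let $Q_i$ be a block of $M$ subtasks of cost $2^i$. Let $J$ be a single subtask of cost $2q(2^N-1)$. Take
$$G=J\parallel(P_0Q_0\cdots P_{N-1}Q_{N-1}).$$
Its depth is $2N\le\log_2M+4\le2\log_2M$.

The supply opens with one processor for $q$ time units. Then, for $i=0,\dots,N-1$, it has a wide phase of $M$ processors for $2^i$ time units, followed by a narrow phase of one processor for $4q2^i$ time units.

This supply is feasible. Run $P_0$ in the opening phase and $Q_i$ in wide phase $i$. In narrow phase $i$, run $2q2^i$ units of $J$, and also $P_{i+1}$ if it exists.

The cost of $J$ exceeds that of every other path by at least
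$$(q-1)(2^N-1)\ge q^2>sq.$$
An eager policy therefore runs only $J$ in the opening phase. Wide phase $i$ cannot execute all of $P_i$, because $s<q$. Narrow phase $i$ cannot execute all of $Q_i$, because $4qs<M$. By Lemma 2, $Q_{N-1}$ is unfinished at the deadline. ∎

## 4 Speedup Analysis of Replay Policies

We now construct policies that choose a feasible supply in advance and follow a schedule made for it, adjusting their pace to the supply that actually arrives.

### 4.1 Replaying a Schedule

For each feasible supply $m'$, fix a unit-speed schedule that completes $G$, and call it the *template* of $m'$. Delete the slots in which $m'=0$, and let $T'$ be the remaining length.

**Definition 4. (Replay, cover)** The replay of $m'$ under a supply $m$ at speed $s$ moves a pointer $y$ through the template according to
$$y(0)=0,\qquad \frac{dy}{dt}=s\min\Big\{1,\frac{m(t)}{m'(y)}\Big\}, \tag{2}$$
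and stops when $y=T'$. Each subtask that the template runs at position $y$ receives rate $dy/dt$. We say that $m$ *covers* $m'$ if the pointer reaches $T'$ by the end of $m$.

A replay is a fluid schedule of speed $s$. Each rate is at most $s$, and the rates sum to at most $m'(y)\,dy/dt\le s\,m(t)$. The precedence constraints are inherited from the template. The replay uses only the current slot's supply, and it succeeds if $m$ covers $m'$.

Covering depends only on the two supplies and the speed. Slots with $m=0$ do not move the pointer. In Lemmas 3 and 4 we therefore delete the zero slots of all supplies, so that they take values in $[1,M]$ and may have different lengths.

**Lemma 3.** *Let $m,m'$ have lengths $T,T'$, and let $a\le T$. Suppose $g:[0,a]\to[0,T']$ is continuous, increasing and piecewise linear, with $g(0)=0$ and $g(a)=T'$. If*
$$\frac{dg}{dt}\le s\min\Big\{1,\frac{m(t)}{m'(g(t))}\Big\}$$
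*at all but finitely many points, then $m$ covers $m'$.*

*Proof.* Extend $m'$ by the value 1 beyond $T'$, and let the pointer $y$ continue past $T'$. In a slot where $m$ has value $c$, define the strictly increasing function
$$H(z)=\int_0^z\frac{d\zeta}{s\min\{1,c/m'(\zeta)\}}.$$
Within the slot, $H(y(t))$ grows at rate 1 and $H(g(t))$ grows at rate at most 1. So if $y\ge g$ at the start of the slot, this remains true throughout it. Induction over the slots gives $y(a)\ge T'$. ∎

### 4.2 Three Supplies

**Example 1.** Let $M=64$ and $s=M^{1/3}=4$. Let $m$ offer one processor for eight time units, and let $m'$ offer 64 processors for one time unit. In either direction the replay pointer gets only halfway, so neither supply covers the other.

Failure around a cycle of two supplies is thus possible. Around a cycle of three it is not.

**Lemma 4.** *Let $s\ge M^{1/3}$. For any supplies $m_1,m_2,m_3$, not necessarily distinct, some $m_i$ covers $m_{i+1}$, with indices taken modulo 3.*

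*Proof.* For $a,b,c\in[1,M]$ we have
$$\min\{1,a/b\}\,\min\{1,b/c\}\,\min\{1,c/a\}=\frac{\min\{a,b,c\}}{\max\{a,b,c\}}\ge\frac1M. \tag{3}$$
To check the equality, rotate the three numbers so that $a$ is smallest. The factors are then $a/b$, $b/\max\{b,c\}$ and $1$.

Let $T_i$ be the length of $m_i$. Place a pointer $x_i=0$ in each supply, and put
$$\rho_i=s\min\Big\{1,\frac{m_i(x_i)}{m_{i+1}(x_{i+1})}\Big\}.$$
By (3), $\rho_1\rho_2\rho_3\ge s^3/M\ge1$ wherever the pointers are. Move the pointers simultaneously with velocities
$$\dot x_1=1,\qquad \dot x_2=\rho_1,\qquad \dot x_3=\rho_1\rho_2 .$$
Then
$$\dot x_{i+1}\le\rho_i\,\dot x_i\qquad(i=1,2,3). \tag{4}$$
The first two cases are equalities, and the third is $1\le\rho_1\rho_2\rho_3$.

The velocities are positive and change only when a pointer reaches an integer. After finitely many changes, some pointer reaches the end of its supply. Stop at the first such moment, and choose $i$ so that $x_{i+1}=T_{i+1}$. At this moment $x_i\le T_i$.

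Since $x_i$ is strictly increasing, we can regard $x_{i+1}$ as a function of $x_i$. By (4), this function satisfies the hypotheses of Lemma 3. Hence $m_i$ covers $m_{i+1}$. ∎

### 4.3 A Randomized Policy

The minimax theorem [13] turns Lemma 4 into one distribution of templates that works for all feasible supplies. This use of minimax is familiar from tournament games [14].

**Theorem 3.** *For every DAG, deadline and integer $k\ge1$, there is a randomized work-conserving policy of speed $kM^{1/3}$ that succeeds with probability at least $1-(2/3)^k$ under every feasible supply.*

*Proof.* Let $\mathcal F$ be the finite set of feasible supplies, which we may assume is nonempty. Covering refers to speed $M^{1/3}$.

Let $\nu$ be any distribution on $\mathcal F$, and draw $m_1,m_2,m_3$ independently from $\nu$. The three events "$m_i$ covers $m_{i+1}$" have equal probability, and by Lemma 4 at least one of them always occurs. Each therefore has probability at least $1/3$. By averaging over $m_2$, there is an $m'\in\mathcal F$ with
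$$\Pr_{m\sim\nu}[m\text{ covers }m']\ge\tfrac13 .$$

Consider the finite zero-sum game in which one player picks $m'$, the other picks $m$, and the first wins if $m$ covers $m'$. We have shown that every mixed strategy of the second player has a reply that wins with probability at least $1/3$. By the minimax theorem, there is a distribution $\mu$ on $\mathcal F$ such that
$$\Pr_{m'\sim\mu}[m\text{ covers }m']\ge\tfrac13\qquad\text{for every }m\in\mathcal F. \tag{5}$$
This distribution depends only on $G$, $d$ and $M$.

Draw $k$ templates independently from $\mu$, and simulate their replays under the actual supply. Keep the execution received by each subtask equal to its maximum over the $k$ replays. The rate of this maximum is at most the sum of the $k$ rates, so the rate constraints hold at speed $kM^{1/3}$. A subtask advances only when it advances in some replay, and its predecessors are then complete in that replay and hence in the combined schedule.

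We thus have a fluid schedule that succeeds if any of the replays does. By (5), all of them fail with probability at most $(2/3)^k$. Lemma 1 completes the proof. ∎

### 4.4 A Deterministic Policy

A hard real-time system cannot accept a positive failure probability. We remove the randomness by following the average progress of all replays. The rounding is related to $\alpha$-point scheduling [15], with a different threshold for each level of the DAG.

**Theorem 4.** *For every DAG of depth $h$ and every deadline, there is a deterministic work-conserving policy of speed $3hM^{1/3}$ that succeeds under every feasible supply.*

*Proof.* Simulate, at speed $s=M^{1/3}$, the replays of all templates in the support of $\mu$. Let $f_v(t)$ be the $\mu$-average of the fraction of subtask $v$ executed by time $t$. These functions are continuous, nondecreasing and piecewise linear, and their values in a slot are known when it begins. They have three further properties.

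1. We have $e_v\dot f_v\le s$ and $\sum_ve_v\dot f_v\le s\,m(t)$, because each replay satisfies these constraints.
2. For each edge $(u,v)$ we have $f_u\ge f_v$, because each replay completes $u$ before starting $v$.
3. Under a feasible supply, $f_v(d)\ge1/3$ for all $v$, by (5).

Let $\ell_v\in\{1,\dots,h\}$ be the largest number of subtasks on a path ending at $v$. The policy keeps the executed fraction of $v$ equal to
$$z_v(t)=\min\big\{1,\ \max\{0,\ 3hf_v(t)-\ell_v+1\}\big\}.$$
Then $z_v(0)=0$ and $0\le\dot z_v\le3h\dot f_v$. By property 1, the rate constraints hold at speed $3hs$.

Suppose $z_v$ has positive slope on an interval starting at $t$. Then $3hf_v(t)\ge\ell_v-1$. For any edge $(u,v)$, property 2 gives
$$3hf_u(t)\ge\ell_v-1\ge\ell_u,$$
so $z_u(t)=1$. Hence $v$ is ready, and $z$ describes a fluid schedule.

Finally, property 3 gives $3hf_v(d)\ge h\ge\ell_v$, so $z_v(d)=1$ for every $v$. Lemma 1 completes the proof. ∎

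## 5 A Lower Bound for Every Policy

We show that the exponent $1/3$ in Theorems 3 and 4 cannot be lowered. The DAG has many sources, and the supply initially allows only a few of them to be executed. The rest of the supply then singles out one source and makes any delay in it permanent. The main difficulty is to let the hindsight schedule finish the rest of the DAG without letting the policy catch up.

### 5.1 The DAG and Its Supplies

Let $M\ge686$ and $q=\lfloor(M/2)^{1/3}\rfloor$, so that $q\ge7$ and $2q^3\le M$. For each $i\ge0$, define two blocks and associate a phase of supply with each.

| Block $X$ | Associated phase $\varphi(X)$ |
|---|---|
| $A_i$: one subtask of cost $q^{i+1}$ | $w_i$: $2q^3$ processors for $q^i$ time units |
| $B_i$: $q^3$ subtasks of cost $q^i$ | $n_i$: one processor for $4q^{i+2}$ time units |

At a speed $s<q/4$, no block $X$ can be executed entirely within $\varphi(X)$, because
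$$sq^i<q^{i+1}\qquad\text{and}\qquad 4sq^{i+2}<q^{i+3}. \tag{6}$$

Let $G_0=A_0$. With $i=2k$, define
$$G_{k+1}=\big(\,G_k\,B_iA_{i+1}B_iA_{i+1}B_i\ \parallel\ G_k\,B_iA_{i+1}B_{i+1}\,\big)\ A_{i+1}B_{i+1}A_{i+2},$$
where every occurrence denotes a fresh copy. We call the three parts the left branch, the right branch and the tail. The DAG $G_k$ is series-parallel, has depth $8k+1$, has $2^k$ sources of type $A_0$, and ends in $A_{2k}$.

**Definition 5. (Route, route supply)** Each source of $G_k$ determines a *route*: the sequence $X_1,\dots,X_r$ consisting of that source and all the blocks that follow it, in order. Its *route supply* consists of an opening phase of one processor for $q$ time units, followed by $\varphi(X_1),\dots,\varphi(X_r)$.

We pad the route supplies with zeros so that they share a deadline.

**Lemma 5.** *The total cost $C_k$ of $G_k$ is at most $3q^{2k+2}$.*

*Proof.* We have $C_0=q$. With $i=2k$, counting blocks and using induction gives
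$$C_{k+1}=2C_k+4q^{i+2}+5q^{i+3}+2q^{i+4}\le(10+5q+2q^2)\,q^{i+2}.$$
For $q\ge7$, this is at most $3q^{i+4}$. ∎

**Lemma 6.** *Every route supply of $G_k$ is feasible, even without its last phase $\varphi(X_r)$.*

*Proof.* For $k=0$, the opening phase executes $A_0$.

Consider a route in $G_{k+1}$, and put $i=2k$. The route starts in one copy of $G_k$. By induction, that copy can be completed before the phase $w_i$ associated with its last block. We continue from that phase.

*Case 1: the route uses the left branch.* The remaining phases, except the last, are used as follows.

| Phase | On the route | In the right branch |
|---|---|---|
| $w_i$ | $B_i$ | |
| $n_i$ | $A_{i+1}$ | all of $G_k$ |
| $w_{i+1}$ | $B_i$ | $B_i$ |
| $n_i$ | $A_{i+1}$ | $A_{i+1}$ |
| $w_{i+1}$ | $B_i$ | $B_{i+1}$ |
| $n_i$ | $A_{i+1}$ of the tail | |
| $w_{i+1}$ | $B_{i+1}$ | |
| $n_{i+1}$ | $A_{i+2}$ | |

Each $w$-phase runs at most $2q^3$ subtasks, none longer than the phase. By Lemma 5, the second row has total cost at most $q^{i+2}+3q^{i+2}$, which is the length of $n_i$. The other $n$-phases are at most half full. Both branches are complete before the tail starts.

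*Case 2: the route uses the right branch.* The remaining phases, except the last, are
$$w_i,\ n_i,\ w_{i+1},\ n_{i+1},\ w_{i+1},\ n_{i+1}.$$
The first three execute the blocks $B_i,A_{i+1},B_{i+1}$ of the right branch. The fourth executes the entire left branch in topological order, followed by the block $A_{i+1}$ of the tail. This fits, since
$$C_k+3q^{i+3}+3q^{i+2}\le3q^{i+3}+6q^{i+2}\le4q^{i+3}.$$
The fifth and sixth phases execute $B_{i+1}$ and $A_{i+2}$. ∎

### 5.2 A Necessary Speed

**Theorem 5.** *Let $M\ge686$, $q=\lfloor(M/2)^{1/3}\rfloor$ and $0<\delta\le1$. There are a series-parallel DAG of depth $8\lceil\log_2(q/\delta)\rceil+1$ and a deadline with the following property. Every policy of speed $s<q/4$ succeeds with probability less than $\delta$ under some feasible supply.*

*In particular, deterministic policies need speed at least $q/4$ on DAGs of depth at most $4\log_2M$.*

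*Proof.* Take $G_k$ with $k=\lceil\log_2(q/\delta)\rceil$. Its $2^k$ route supplies are feasible by Lemma 6. They agree during the opening phase, so the policy's behavior in that phase does not depend on the route.

Call a source *prepared* if it receives at least $q-s$ units of execution in the opening phase. The policy executes at most $sq$ units in that phase. The number of prepared sources is therefore at most
$$\frac{sq}{q-s}<\frac q3 .$$
Hence some source is prepared with probability less than $q/(3\cdot2^k)<\delta$. Choose its route supply.

If this source is not prepared, it is still unfinished after the next phase $w_0$, which lasts one time unit. By (6) and Lemma 2, the last block of the route is unfinished when the last phase ends. No processors are supplied afterwards, so the policy fails.

For the last assertion, take $\delta=1$. A deterministic policy that succeeds with probability less than 1 fails. The depth is at most $\frac83(\log_2M-1)+9\le4\log_2M$. ∎

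## 6 Conclusion

When interference changes the number of available processors, the order of subtasks can matter by a factor polynomial in $M$. Lazy-Cpath attains the worst speedup factor of any work-conserving order, and reversing it leaves a factor of order $\sqrt M$. The optimal exponent is $1/3$ for randomized policies with a fixed success probability strictly between 0 and 1. It is also $1/3$ for deterministic policies under a depth limit between $4\log_2M$ and $M^{o(1)}$.

The deterministic improvement and the general lower bound are asymptotic, and their constants make them informative only for large $M$. Two questions remain open. For deterministic policies on DAGs of unrestricted depth, our bounds are $\Omega(M^{1/3})$ and $O(\sqrt M)$. Also, the distribution $\mu$ comes from a game whose size can be exponential in $d$, and we do not know whether the same guarantees can be achieved in polynomial time.

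## Appendix

**Proof of Lemma 1.** Consider an interval of the fluid schedule, of length $\Delta$ and with supply $c$. Subtask $v$ needs processor time $r_v\Delta/s\le\Delta$, and these amounts sum to at most $c\Delta$.

Following McNaughton [16], lay the amounts end to end and cut the result into pieces of length $\Delta$, one per processor. No subtask runs on two processors at once, since no amount exceeds $\Delta$. All subtasks involved are ready at the start of the interval. This gives an ordinary *reference schedule* with the same progress as the fluid schedule at the end of every interval.

The actual policy runs each subtask that the reference schedule is running, unless it has already completed that subtask. It fills the remaining supplied processors with other ready subtasks, so it is work-conserving.

We claim that every subtask's actual progress is always at least its reference progress. This holds at time 0. While it holds, a subtask running in the reference schedule has all its predecessors complete in the actual schedule too. That subtask is therefore either finished or running at the same speed. The claim follows by induction over the finitely many scheduling events. Hence the actual policy succeeds whenever the fluid schedule does. ∎
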